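# High-Precision Optimal Transport from $\tilde O(k^2+k\sqrt N)$ Adaptive Mini-Batch Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch methods replace an optimal transport (OT) problem on $N$ points by problems on $n=N/k$ points. Bounds obtained by coupling fixed batches can be far from the optimum even after all $k^2$ batch pairs are solved. We show that adaptively chosen batches remove this error. For arbitrary costs in $[0,1]$ and masses at least $1/\Gamma$, a randomized algorithm finds primal and dual solutions with gap $1/\Gamma$ from $(k^2+k\sqrt N)\,\mathrm{polylog}\,\Gamma$ solves. For rational data with polynomially bounded common denominators, this yields an exactly optimal plan. With $k^2/40$ solves, every algorithm has constant error on some instance, so the budget is optimal up to logarithmic factors when $n\le\sqrt N$. Our subproblems may have nonuniform masses, repeated points, missing costs and dummy points. We count solves only, and do not charge for computation between them.

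## 1 Introduction

A standard way to handle a large OT problem is to solve it on small subsamples and combine the answers. Alvarez-Melis, Fusi, Mackey and Wagner (2022) treat the number of such solves as a budget. They split each dataset into $k$ batches of size $n$ and build feasible plans by coupling the batches. Their bounds range from naive averaging, with $k$ solves, to the batch-hierarchical bound BHOT, with $k^2$. They ask whether other constructions could give better, or even Pareto-optimal, trade-offs between budget and tightness.

There is a reason to expect some error to remain at budget $k^2$. A solve examines $n^2$ costs but returns only $O(n)$ numbers, so reading the cost matrix through the solver takes about $k^2n$ solves. Iterative methods also seem too expensive, since one pass over the matrix already uses $k^2$ solves.

We show that $\tilde O(k^2+k\sqrt N)$ solves nevertheless give upper and lower bounds that agree to inverse-polynomial precision (Theorem 4.1). The result holds for bounded costs and inverse-polynomial masses, in the solver model of Section 3.2, and needs no metric or low-dimensional structure.

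For $n\le\sqrt N$, this determines the worst-case trade-off up to logarithmic factors. At budget $k^2/40$, the expected error of the returned plan can be $1/2$, whatever the method (Theorem 4.2). At budget $k^2\,\mathrm{polylog}\,N$, it can be made $N^{-100}$. For example, an assignment problem with polynomially bounded integer costs can be solved exactly from $\tilde O(N)$ subproblems of size $\sqrt N$.

The algorithm follows a barrier path for the dual problem in $\tilde O(\sqrt N)$ steps. It groups points whose potentials move together, so that one cost comparison certifies a whole group of dual constraints and can be reused over many steps. Along the entire path, a point changes group only polylogarithmically often on average.

## 2 Related Work

**Mini-batch optimal transport.** Sommerfeld et al. (2019) and Fatras et al. (2020) study averages of subsampled problems. Nguyen et al. (2022a) and Alvarez-Melis et al. (2022) couple the batches optimally. The latter also obtain lower bounds by shifting batch potentials by constants. Our certificates rely on the same invariance under shifts, for batches that change over time. Nguyen et al. (2022b) use partial transport within batches.

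**Exact transport with restricted access.** The closest query results are those of Blikstad et al. (2022). They use cutting planes to solve weighted bipartite matching with $\tilde O(N)$ searches for a violated constraint. In our model, one such search can cost $k^2$ solves. For unweighted matching they also treat OR queries of bounded size, but the queried pairs need not lie in a small submatrix.

Van den Brand, Song and Weng (2026) compute minimum-cost flows in $\tilde O(\sqrt N)$ passes, and each pass would cost at least $k^2$ solves. Up to logarithmic factors, our budget improves on the smaller of $k^2n$ and $k^2\sqrt N$ by a factor $\min(n,k)$. Beretta and Rubinstein (2023) estimate the OT value to constant additive error with subquadratically many cost queries, without producing an explicit plan.

**Techniques.** Path following in $\tilde O(\sqrt N)$ steps, with lazily maintained approximations, underlies the work of Lee and Sidford (2014) and van den Brand et al. (2020). We use a different barrier, whose sparsity comes from a squared positive part as in Blondel et al. (2018). The trust-region argument resembles that of Cohen et al. (2017). Limiting how many certificates depend on one point is an idea from dynamic closest-pair structures (Eppstein, 1995; Chan, 2020). We combine it with the rebuilding scheme of Bentley and Saxe (1980). Our lower bound is a standard hidden-edge argument, in the style of Bădoiu et al. (2005).

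## 3 Computing Optimal Transport

### 3.1 The discrete problem

Let $\mathbf C=(c_{ij})\in[0,1]^{N\times N}$ be a cost matrix. Let $\mathbf a,\mathbf b$ be probability vectors with all entries at least $1/\Gamma$, so that $\Gamma\ge N$. Write $\mathbf U(\mathbf a,\mathbf b)$ for the nonnegative matrices with these marginals. Then
$$\mathrm{OT}=\min_{\mathbf P\in\mathbf U(\mathbf a,\mathbf b)}\langle\mathbf P,\mathbf C\rangle=\max_{\mathbf f\oplus\mathbf g\le\mathbf C}\ \langle\mathbf f,\mathbf a\rangle+\langle\mathbf g,\mathbf b\rangle .$$
Throughout, $\tilde O$ hides powers of $\log\Gamma$.

We call rows and columns *vertices*, and row–column pairs *edges*. A *flag* $(v,e)$ is an edge $e$ together with one of its endpoints. Put $\mu=(\mathbf a,\mathbf b)$ and $z=(\mathbf f,\mathbf g)$. The *slack* of $e=uv$ is $s_e(z)=c_e-z_u-z_v$.

### 3.2 Mini-batch solves and budgets

Fix $2\le n\le N$ and let $k=N/n$. An algorithm knows $\mathbf a$ and $\mathbf b$, and accesses $\mathbf C$ only through *solves*. In one solve it does the following.

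1. It lists at most $n$ rows and at most $n$ columns, with repetition allowed.
2. It may overwrite entries of the resulting submatrix with values of its choice in $\mathbb R\cup\{\infty\}$.
3. It chooses masses for which a plan of finite cost exists.
4. It receives a basic optimal plan and optimal potentials.

We overwrite entries only to mark costs as missing ($\infty$) and to create one dummy row and one dummy column.

By complementary slackness, a solve reveals the costs on the support of its plan. In particular, one solve can read any $n$ entries: put them on the diagonal and mark the other entries as missing. The *budget* is the number of solves. All other computation is free and exact.

## 4 Tight Bounds via Adaptive Mini-Batches

### 4.1 Trading budget for tightness

**Theorem 4.1 (Adaptive guarantee).** *In the setting of Section 3, there is a randomized algorithm that uses $\tilde O(k^2+k\sqrt N)$ solves and reports failure with probability at most $0.01$. Otherwise it returns $\mathbf P\in\mathbf U(\mathbf a,\mathbf b)$ and potentials with $\mathbf f\oplus\mathbf g\le\mathbf C$ such that*
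$$\langle\mathbf P,\mathbf C\rangle-\langle\mathbf f,\mathbf a\rangle-\langle\mathbf g,\mathbf b\rangle\le1/\Gamma .$$
*If the costs are multiples of $1/W$, the masses are multiples of $1/W'$, and $\Gamma>WW'$, then $\mathbf P$ is optimal.*

For $n\le\sqrt N$ the budget is $\tilde O(k^2)$, which the next theorem matches.

**Theorem 4.2 (Budget lower bound).** *Let $N\ge200$ and let the masses be uniform. For every randomized algorithm that returns a plan $\mathbf P$ after at most $k^2/40$ solves, there is $\mathbf C\in\{0,1\}^{N\times N}$ with $\mathbb E\langle\mathbf P,\mathbf C\rangle\ge\mathrm{OT}+1/2$. This holds even if every solve reveals its entire submatrix.*

Coupling a fixed partition cannot give the guarantee of Theorem 4.1. Suppose $n\le k$. Give cost $0$ to each pair consisting of point $i$ of row batch $j$ and point $i$ of column batch $j+i \bmod k$, and cost $1$ to all other pairs. Then $\mathrm{OT}=0$. Each block contains at most one zero, so BHOT is at least $1-1/n$.

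| Method | Solves | Worst-case guarantee |
|---|---|---|
| Naive averaging, fixed partition | $k$ | error can be $\ge1-1/n$ when $n\le k$ |
| BHOT, fixed partition | $k^2$ | error can be $\ge1-1/n$ when $n\le k$ |
| Reading $\mathbf C$ | $k^2n$ | exact |
| Algorithm 1 | $\tilde O(k^2+k\sqrt N)$ | gap at most $1/\Gamma$ |

The rest of this section describes the algorithm. Proofs are in Appendix A. We assume that $N$ exceeds an absolute constant, since otherwise we can read $\mathbf C$.

### 4.2 A sparse barrier

Set
$$m=\sqrt N,\qquad \eta=\frac1{\lceil1000\ln\Gamma\rceil},\qquad \Lambda=10\ln\Gamma,$$
$$\delta=\frac{\eta^2}{16\Lambda^2},\qquad \Delta=\sqrt{\frac{\delta}{4N}},\qquad \zeta=\Gamma^{-6}.$$
Give each edge an independent integer *offset* $G_e\ge0$, with $\Pr(G_e\ge\gamma)=\exp(-\gamma/100)$ for integers $\gamma\ge0$.

A *point* is a pair $y=(z,\theta)$, where $z$ has all slacks positive and $\theta$ assigns a real threshold to each vertex. The *depth* and *weight* of a flag are
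$$d_{ve}(y)=\theta_v+\eta G_e-\ln s_e(z),\qquad \omega_{ve}(y)=\max(d_{ve}(y),0).$$
A flag is *active* if its weight is positive, and an edge is active if one of its flags is. Define
$$\Phi_t(y)=t\langle\mu,z\rangle+\sum_v\theta_v-\frac1{2m}\sum_{(v,e)}\omega_{ve}(y)^2 .$$
Each depth is convex in $y$, so $\Phi_t$ is concave. It is also continuously differentiable, and only active edges contribute to it. The offsets will ensure that few edges are nearly active, even when many costs are tied.

Let $t_r=\Gamma^{-10}(1+\Delta)^r$, and let $R=\tilde O(\sqrt N)$ be the first index with $t_R\ge\Gamma^3$. The algorithm computes an approximate maximizer $\hat y^r$ of each $\Phi_{t_r}$. It keeps a growing set $E$ of edges with known costs, which includes all currently active edges.

### 4.3 Batches and witnesses

Make each vertex a *hub* independently with probability $p=\min(1,\Lambda^2/m)$. At the start of round $r$, the *label* of each vertex $v$ is updated at $\hat y^r$ by the first rule that applies.

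- An existing label $(h,\bar\theta_v,\bar\lambda_v)$ is kept if $|\theta_v-\bar\theta_v|\le\eta$ and $|\ln s_{vh}-\bar\lambda_v|\le\eta$.
- If some hub $h$ on the opposite side has $\omega_{v,vh}\ge5\eta$, then $v$ gets a new label $(h,\bar\theta_v,\bar\lambda_v)$. Here $\bar\theta_v$ and $\bar\lambda_v$ are the multiples of $\eta$ nearest to $\theta_v$ and $\ln s_{vh}$.
- Otherwise $v$ is *solitary*. For this round only, it gets a private label that records the rounded threshold $\bar\theta_v$.

The *price* of $v$ is the known cost $\pi_v=c_{vh}$, or $0$ if $v$ is solitary. Let $\mathcal Q$ be the polyhedron defined by $|\theta_v-\bar\theta_v|\le3\eta$ for all $v$, and $|\ln s_{vh}-\bar\lambda_v|\le3\eta$ for all nonsolitary $v$. For $e=uv$, put
$$\beta_e=\exp\big(\max(\bar\theta_u,\bar\theta_v)+\eta G_e\big).$$
At a given point, $e$ is *tight* if $s_e<(1+30\eta)\beta_e$, and *close* if $s_e<(1+50\eta)\beta_e$.

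An edge $uv'$ *covers* an edge $uv$ if $v$ and $v'$ have the same label, $G_{uv}=G_{uv'}$, and
$$c_{uv}-\pi_v\ge c_{uv'}-\pi_{v'}.$$
Here $u$ may be a row or a column. This relation does not involve the current potentials. A *witness set* at a point is a set of edges with known costs, none of them tight, such that every edge outside $E$ is covered by one of them.

**Lemma 4.3 (Maintaining witnesses).** *Suppose all offsets are at most $1/\eta$. Consider $T=\tilde O(\sqrt N)$ successive requests for a witness set, each at a point of the current $\mathcal Q$. Suppose at most $K$ distinct labels are in use at any time, and $M$ label assignments are made in total, with $T$ and $K$ known in advance. Then the requests can be served with*
$$\tilde O\Big(\frac{(k+K)M+|E|}{n}+kT\Big)$$
*solves, where $|E|$ is the final size of $E$. Only edges that are close at the requested point are added to $E$.*

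We call each request a *tick*. Given a witness set, define the trust region $\mathcal T$ as the set of $y\in\mathcal Q$ such that
$$s_e>0\ \text{ for all } e\in E,\qquad s_e\ge(1+25\eta)\beta_e\ \text{ for all witness edges } e.$$
We will show that edges outside $E$ have positive slack and are inactive throughout $\mathcal T$. Maximizing $\Phi_t$ over $\mathcal T$ therefore needs no solves.

**Algorithm 1 (Adaptive mini-batch bounds).**

1. Draw the offsets. Create $\lceil3\log_2\Gamma\rceil$ *copies*, each with its own independent hubs, labels and witnesses. The copies share $E$ and the offsets.
2. Let $\hat y^0$ maximize $\Phi_{t_0}$ for the zero cost matrix. Read the edges that are active in that problem, and let them form $E$.
3. For $r=0,\dots,R-1$:
   - In each copy, update the labels at $\hat y^r$ and set $y=\hat y^r$.
   - In each copy, repeat $\lceil\eta^{-1}\ln(\sqrt N/\zeta)\rceil$ times: obtain a witness set at $y$, and replace $y$ by a maximizer of $\Phi_{t_{r+1}}$ over $\mathcal T$.
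   - Let $\hat y^{r+1}$ be the final point with the largest value of $\Phi_{t_{r+1}}$ among the copies.
4. Let $\mathbf C^+$ equal $\mathbf C$ on $E$ and $1$ elsewhere. Return a basic optimal plan $\mathbf P$ for $\mathbf C^+$, and the potentials $\hat z^R$.

The algorithm reports failure if an offset exceeds $1/\eta$, if the number of labels or solves exceeds the bound proved below, or if $\langle\mathbf P,\mathbf C^+\rangle-\langle\mu,\hat z^R\rangle>1/\Gamma$.

The analysis gives $K=\tilde O(\sqrt N)$, $M=\tilde O(N)$ and $|E|=\tilde O(N^{3/2})$. Substituting these into Lemma 4.3 gives the budget in Theorem 4.1.

## 5 Discussion

For $n\le\sqrt N$ and the solves of Section 3.2, a polylogarithmic multiple of the BHOT budget gives high-precision bounds. A small constant fraction of that budget cannot guarantee a good plan.

Three questions remain. We do not know whether the term $k\sqrt N$ is needed for $n>\sqrt N$, or whether missing costs and dummy points can be avoided. We also make no claim about running time or memory: the auxiliary programs involve all $2N$ vertices, and the logarithmic factors are large. A practical method with a similar budget is still to be found.

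## Appendix A: Proofs

### A.1 Proof of Lemma 4.3

**Covered edges.** If $e'=uv'$ covers $e=uv$, then $\beta_e=\beta_{e'}$, and throughout $\mathcal Q$,
$$s_e\ge s_{e'}-20\eta\beta_e. \tag{1}$$
This is trivial if $v=v'$. Otherwise $v$ and $v'$ share a hub $h$, and the covering inequality says $s_{uv}-s_{vh}\ge s_{uv'}-s_{v'h}$. When the label was assigned, $\ln s_{vh}\le\theta_v+1-5\eta$, so $\bar\lambda_v\le\bar\theta_v+1$. Hence on $\mathcal Q$,
$$|s_{vh}-s_{v'h}|\le7\eta\exp(\bar\lambda_v)\le20\eta\beta_e,$$
which proves (1).

**Layers.** An *item* is a vertex together with one label assignment. It is *live* until that label is dropped. Set
$$\kappa=\lceil6k+K\rceil(1+1/\eta),\qquad H=\lfloor\log_2T\rfloor+1,\qquad q=4\kappa H.$$

A *layer* is built from a set of live items, called its *sources*. Sort all live items on each side by label, and cut each list into *bins* of $n-1$ items, the last possibly smaller. A *batch* consists of the items of one label in one bin. There are at most $6k$ bins and at most $6k+K$ batches.

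The layer has a *job* $(u,J,\gamma)$ for every source $u$, batch $J$ on the opposite side, and $\gamma\in\{0,\dots,1/\eta\}$. This is at most $\kappa$ jobs per source.

Every item has a *load* in the layer, which starts at zero and never decreases. The item is *full* there once its load is $q$. The *candidates* of a job $(u,J,\gamma)$ are the live, nonfull $v\in J$ with $G_{uv}=\gamma$ and $uv\notin E$.

**The basic solve.** Take a group of at most $n-1$ jobs whose batches lie in one bin, and a positive integer capacity for each candidate. Form the following OT problem, transposed if the sources are columns.

- Each job is a row of mass $1$. Each candidate is a column with mass equal to its capacity.
- A job with source $u$ has cost $c_{uv}$ to each of its own candidates $v$, and $\infty$ to the other candidates.
- A dummy row has mass equal to the total capacity, and cost $\pi_v$ to $v$.
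- A dummy column has mass equal to the number of jobs. It has cost $2$ from each job and $0$ from the dummy row.

This problem is feasible, and its basic plans are integral. Suppose a candidate $v$ of some job has spare capacity in the optimal plan, meaning that it receives mass from the dummy row. Exchanging one unit with the dummy row shows that the job is not sent to the dummy column, and that the candidate $v'$ it receives satisfies
$$c_{uv'}-\pi_{v'}\le c_{uv}-\pi_v. \tag{2}$$
If all capacities are $n$, every job with a candidate therefore finds a minimizer of $c_{uv}-\pi_v$. The same construction finds minimizers over any $n-1$ specified subsets of candidate sets.

**Running a group of jobs.** First find each job's minimizer. If its edge is close, add that edge to $E$, split the remaining candidates into two halves, and repeat on each half. If it is not close, stop on that subset.

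This search takes $O(\log N)$ waves, and each added edge creates at most two more subsets. Packing $n-1$ subsets into each solve, it costs $O(\log N+\ell/n)$ solves if it adds $\ell$ edges. Afterwards, every remaining candidate edge is covered by an edge that is not close. By (1), none of them is tight.

Then make one solve in which each candidate's capacity is $q$ minus its load. The candidate assigned to a job, if any, becomes the job's *witness*, and its load increases by one. Groups are run one after another.

**A tick.** Let $2^{\nu(\tau)}$ be the largest power of two dividing $\tau$. Tick $\tau$ creates a *generation* of layers, with *window* $(\tau-2^{\nu(\tau)},\tau]$. This generation is discarded at the start of tick $\tau+2^{\nu(\tau)}$. The windows of the generations present after tick $\tau$ thus partition $(0,\tau]$. Each tick lies in at most $H$ windows overall.

After discarding expired generations, tick $\tau$ has three steps.

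1. Find the jobs with a live source whose witness is dead, or is live but forms a tight edge. Add these tight edges to $E$, and rerun all these jobs.
2. Say that an item *arrives* at $\tau$ if it is new, or if it became full in some layer in step 1.
3. Build a layer whose sources are the live items that arrived during the window of $\tau$, and run all its jobs. Use the items that become full as the sources of another layer. Continue until no item becomes full.

In step 3, each layer has at most $\kappa/q\le1/4$ times as many sources as the previous one. So at most $L=O(H\log N)$ layers exist at any time. The witness set consists of the edges joining live sources to their witnesses. Their costs are known, and none is tight.

**Coverage.** Let $u,v$ be live, with $uv\notin E$. Let $\sigma$ be the last tick at which either of them arrived, and consider the present generation whose window contains $\sigma$. Both items were live when it was built, and one of them is a source of its first layer.

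Take the last layer of this generation in which either item is a source, and name that item $u$. Then $v$ did not become full when this layer was built, or it would be a source of the next layer. It did not become full there later, or it would have arrived after $\sigma$. So at the latest run of the job of $u$ for the batch of $v$ and the offset $G_{uv}$, the item $v$ was a candidate with spare capacity. By (2), that job's witness edge covers $uv$.

**Cost.** Let $X$ be the total number of job runs. Filling an item in a layer takes $q$ runs, so there are at most $M+X/q$ arrivals. Runs are of three kinds.

- Building layers accounts for at most $2\kappa H(M+X/q)=2\kappa HM+X/2$ runs.
- Dead witnesses account for at most $qLM$ runs.
- Tight witnesses account for at most $2L|E|$ runs. Indeed, when an edge enters $E$, it is the witness edge of at most two jobs per layer, and it is never chosen again.

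Hence $X=\tilde O(\kappa M+|E|)$. Each tick has at most one incomplete group per bin and layer, so there are at most $X/(n-1)+6kLT$ groups. Summing their costs proves the lemma. ∎

### A.2 Proof of Theorem 4.1

#### Step 1: Random offsets

Call a flag *near* at a point if its depth is at least $-54\eta$, and *deep* if its depth is at least $6\eta$. An edge is near or deep if one of its flags is. At a point of $\mathcal Q$, every close edge is near.

**Lemma A.1.** *With probability at least $1-1/N$, all offsets are at most $1/\eta$, and every finite set $Y$ of points satisfies*
$$\#\{e\text{ near at some }y\in Y\}\le8\,\#\{e\text{ deep at some }y\in Y\}+O(|Y|N\ln\Gamma).$$
*Thresholds equal to $-\infty$ are allowed here.*

*Proof.* The first assertion fails with probability at most $N^2\Gamma^{-10}$.

Given $Y$, let $\gamma_e$ be the least $\gamma\in\{0,\dots,1/\eta+60\}$ such that $s_e\le\exp(\theta_v+\eta(\gamma-6))$ for some point of $Y$ and some endpoint $v$. Put $\gamma_e=\infty$ if there is none. When $G_e\le1/\eta$, the edge $e$ is deep somewhere in $Y$ exactly if $G_e\ge\gamma_e$, and near somewhere exactly if $G_e+60\ge\gamma_e$.

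For a single point, the vector $(\gamma_e)$ is determined by the signs of at most $\Gamma^3$ affine functions of $(z,\exp\theta)\in\mathbb R^{4N}$. These functions do not depend on the offsets. By the bound on the number of faces of a hyperplane arrangement, sets of size $j$ give at most $\exp(c_0jN\ln\Gamma)$ vectors, for an absolute constant $c_0$.

Fix such a vector. Let $Z=\#\{e:G_e+60\ge\gamma_e\}$ and $Z'=\#\{e:G_e\ge\gamma_e\}$. Both are sums of independent indicators, and $\mathbb EZ\le\exp(0.6)\,\mathbb EZ'\le2\,\mathbb EZ'$. Exponential moments give
$$\Pr(Z\ge2\,\mathbb EZ+w)\le\exp(-w),\qquad\Pr(Z'\le\mathbb EZ'/2-w)\le\exp(-w).$$
Outside these events, $Z\le8Z'+9w$. Take $w=(c_0+1)jN\ln\Gamma$, and apply a union bound over all vectors and all $j\ge1$. ∎

From now on, fix offsets satisfying Lemma A.1.

#### Step 2: The exact path

Write $\operatorname{gap}_t(y)=\max\Phi_t-\Phi_t(y)$ and $\varphi(\rho)=\rho-1-\ln\rho$. We use the elementary bounds
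$$\varphi(\rho)\ge\tfrac12(1-\rho)_+^2,\qquad \varphi(\rho)\ge\tfrac12(\ln\rho)_+^2,\qquad \rho-1\le2\varphi(\rho)+1 .$$

**Lemma A.2.** *For $\Gamma^{-10}\le t\le2\Gamma^3$, the function $\Phi_t$ has a maximizer $y^*$, with the following properties.*

*(a) Every $v$ has $\sum_{e\ni v}\omega^*_{ve}=m$. The numbers $x_e=\sum_{v\in e}\omega^*_{ve}/(mts^*_e)$ form a plan in $\mathbf U(\mathbf a,\mathbf b)$, and $\langle x,\mathbf C\rangle-\langle\mu,z^*\rangle=2N/t$.*

*(b) We have $s_e^*\ge1/(8Nt)$, $\omega^*_{ve}\le\Lambda$ and $|\theta^*_v|=O(\ln\Gamma)$.*

*(c) For any point $y$, with $\rho_e=s_e/s^*_e$,*
$$\sum_{(v,e)}\Big[\omega^*_{ve}\varphi(\rho_e)+\tfrac12(\omega_{ve}-\omega^*_{ve})^2\Big]\le m\operatorname{gap}_t(y), \tag{3}$$
$$t\langle\mu,z^*-z\rangle=\frac1m\sum_{(v,e)}\omega^*_{ve}(\rho_e-1)\le2\operatorname{gap}_t(y)+2N. \tag{4}$$

*(d) If $\operatorname{gap}_t(y)\le\zeta$, then $\|\omega-\omega^*\|_\infty\le\eta/100$ and $\|\theta-\theta^*\|_\infty\le\eta/100$.*

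*Proof.* At any point,
$$\langle\mu,z\rangle=\sum_{ij}a_ib_j(c_{ij}-s_{ij})\le1-\Gamma^{-2}s_{\max}. \tag{5}$$
The term $\theta_v-\sum_e\omega_{ve}^2/(2m)$ is at most $\ln s_{\max}+m/2$. So on a superlevel set of $\Phi_t$, the slacks are bounded above. It follows that the thresholds and weights are bounded, and then that the slacks are bounded away from zero. Superlevel sets are therefore compact modulo the shift $(\mathbf f+\alpha,\mathbf g-\alpha)$, and a maximizer exists.

(a) The first two assertions are the stationarity conditions in $\theta$ and $z$. The third follows from $\sum_ex_es^*_e=2N/t$.

(b) Since $x_e\le1$, we have $s^*_e\ge\omega^*_{ve}/(mt)$. Each $v$ has a flag of weight at least $m/N$, so $\theta^*_v\ge-\ln(Nt)-1$. Any flag has either $\omega^*_{ve}\ge1$ or $\ln s^*_e\ge\theta^*_v-1$. In both cases $s^*_e\ge1/(8Nt)$.

By (a) and (5), $s^*_{\max}\le\Gamma^2(1+2N/t)$. Each $v$ also has a flag of weight at most $1$, so $\theta^*_v\le1+\ln s^*_{\max}$. Thus $\omega^*_{ve}\le2+\ln(s^*_{\max}/s^*_{\min})\le\Lambda$.

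(c) The equality in (4) follows from $\langle\mu,z^*-z\rangle=\sum_ex_e(s_e-s_e^*)$. For every flag, $\theta^*_v-\theta_v=d^*_{ve}-d_{ve}-\ln\rho_e$. Averaging this at each $v$ with weights $\omega^*_{ve}/m$ gives
$$m\operatorname{gap}_t(y)=\sum_{(v,e)}\Big[\omega^*\varphi(\rho)+\omega^*(d^*-d)+\tfrac12\big(\omega^2-(\omega^*)^2\big)\Big].$$
Now $\omega^*d^*=(\omega^*)^2$ and $d\le\omega$, which gives (3). The inequality in (4) follows from (3) and $\rho-1\le2\varphi(\rho)+1$.

(d) By (3), $\|\omega-\omega^*\|_\infty\le\Gamma^{-2}$. At each $v$, take a flag with $\omega^*_{ve}\ge m/N$. It is active at both points and has $\varphi(\rho_e)\le N\zeta$, so $|\ln\rho_e|\le\Gamma^{-2}$. Hence $|\theta_v-\theta_v^*|\le2\Gamma^{-2}$. ∎

Fix a maximizer $y^r$ of each $\Phi_{t_r}$. This path depends only on the input and the offsets, so it is independent of the hubs.

**Lemma A.3.** *For each $r<R$,*
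$$\operatorname{gap}_{t_{r+1}}(y^r)\le\delta,\qquad\|\omega^{r+1}-\omega^r\|_2^2\le2m\delta,\qquad\|\theta^{r+1}-\theta^r\|_2\le\eta/2 .$$
*Moreover,*
$$\sum_r\|\theta^{r+1}-\theta^r\|_1=\tilde O(N),\qquad\sum_r\|\omega^{r+1}-\omega^r\|_1=\tilde O(N^{3/2}). \tag{6}$$

*Proof.* Use primes for index $r+1$, and put $\rho_e=s'_e/s_e$. Let
$$D=\operatorname{gap}_t(y')+\operatorname{gap}_{t'}(y)=\Delta\,t\langle\mu,z'-z\rangle .$$
By the equality in (4), Cauchy–Schwarz and (3),
$$D\le\frac\Delta m\sum\omega(1-\rho)_+\le\Delta\sqrt{2N\cdot2D}.$$
So $D\le4N\Delta^2=\delta$. This gives the first bound, and (3) gives the second.

For a flag active at $y$, we have $\theta'_v-\theta_v\le\omega'_{ve}-\omega_{ve}+\ln\rho_e$. Therefore
$$(\theta'_v-\theta_v)_+^2\le2(\omega'_{ve}-\omega_{ve})^2+4\varphi(\rho_e).$$
Average with weights $\omega_{ve}/m$ and sum over $v$. Using $\omega\le\Lambda$ and (3), we get $\|(\theta'-\theta)_+\|_2^2\le4\Lambda\operatorname{gap}_t(y')$. Adding the symmetric inequality gives $\|\theta'-\theta\|_2^2\le4\Lambda\delta\le\eta^2/4$.

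By Lemma A.2(a), each $y^r$ has at most $2Nm/(6\eta)$ deep flags. By Lemma A.1, it has $\tilde O(Nm)$ active flags. Cauchy–Schwarz now gives $\|\omega'-\omega\|_1=\tilde O(N)$ and $\|\theta'-\theta\|_1=O(\sqrt N)$. Summing over the $R$ rounds proves (6). ∎

#### Step 3: Following the path

A *hub flag* of a copy is a flag $(v,vh)$ where $h$ is one of its hubs. A copy is *good in round $r$* if none of its hub flags has $|\omega^{r+1}-\omega^r|\ge\eta/2$. We condition on three events.

- **(H1)** Every round has a good copy.
- **(H2)** For every $r$ and every copy, each vertex with at least $m/(2\Lambda)$ deep flags at $y^r$ has a deep hub flag there.
- **(H3)** Summed over the copies, the number of hubs is $\tilde O(\sqrt N)$, and the total variation of $\omega^r$ on hub flags is $\tilde O(N)$.

For (H1), Lemma A.3 shows that at most $8m\delta/\eta^2=m/(2\Lambda^2)$ flags change by $\eta/2$ or more in a round. Each copy is thus good with probability at least $1/2$, and (H1) fails with probability at most $R\Gamma^{-3}$.

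Each case of (H2) fails with probability at most $\exp(-\Lambda/2)=\Gamma^{-5}$. For (H3), use (6) and $p=\tilde O(N^{-1/2})$ to bound the two expectations, and apply Markov's inequality with factor $1000$. Including Lemma A.1, the total failure probability is below $0.01$.

**Validity of the iterates.** By (1), every $e\notin E$ has $s_e\ge(1+5\eta)\beta_e$ throughout $\mathcal T$. Its slack is therefore positive, and both its flags satisfy
$$d_{ve}\le3\eta-\ln(1+5\eta)\le-\eta. \tag{7}$$
So on $\mathcal T$, the function $\Phi_t$ depends only on known costs. The current point lies in $\mathcal Q$ and has no tight witness, so it lies in $\mathcal T$. The maximum over $\mathcal T$ is attained by the compactness shown in Lemma A.2, and a tick never decreases $\Phi_t$.

At $\hat y^0$, the true slacks are at least the zero-cost slacks. So this point also has positive slacks, and $E$ contains its active edges. These facts do not use (H1)–(H3) or the counting bound of Lemma A.1.

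**Lemma A.4.** *For all $r$, we have $\operatorname{gap}_{t_r}(\hat y^r)\le\zeta$. Every point visited in round $r$ has $\operatorname{gap}_{t_{r+1}}\le\sqrt N$.*

*Proof.* Let $\Phi^\circ$ be $\Phi_{t_0}$ with zero costs. By Lemma A.2(b), replacing the costs by zero at $y^0$ keeps the slacks positive and raises each depth by at most $9Nt_0$. It therefore lowers the objective by at most $20N^2t_0\le\zeta$. Thus
$$\Phi_{t_0}(\hat y^0)\ge\Phi^\circ(\hat y^0)\ge\Phi^\circ(y^0)\ge\Phi_{t_0}(y^0)-\zeta .$$

Assume the first claim for $r$. Lemma A.3 and (4) give
$$\operatorname{gap}_{t_{r+1}}(\hat y^r)\le\delta+\zeta+\Delta\,t_r\langle\mu,z^r-\hat z^r\rangle\le\delta+\zeta+\Delta(2\zeta+2N)\le\sqrt N .$$
Since ticks do not decrease the objective, the second claim follows.

Now take a good copy. We show that $y^{r+1}\in\mathcal Q$. Each label's hub flag has weight at least $2\eta$ at $\hat y^r$. Indeed, its weight was at least $5\eta$ at assignment, and its threshold and log-slack are each within $3\eta/2$ of their values then.

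By Lemmas A.2(d) and A.3 and goodness, passing from $\hat y^r$ to $y^{r+1}$ changes this weight, and every threshold, by at most $0.51\eta$. The flag stays active, so its log-slack changes by at most $1.02\eta$. Hence $y^{r+1}\in\mathcal Q$.

At a tick with current point $y$, consider $y+\eta(y^{r+1}-y)$. It lies in $\mathcal Q$ and has positive slacks. Each witness edge has slack there at least
$$(1-\eta)(1+30\eta)\beta_e\ge(1+25\eta)\beta_e .$$
So this point lies in $\mathcal T$. By concavity, each tick multiplies the gap by at most $1-\eta$. The good copy therefore ends with gap at most $\zeta$, and so does the best copy. ∎

#### Step 4: Counting labels and known edges

By Lemmas A.4 and A.2(d), the weights and thresholds at $\hat y^r$ are within $\eta/100$ of those at $y^r$.

**Solitary vertices.** By (H2), a vertex that is solitary in round $r$ has fewer than $m/(2\Lambda)$ deep flags at $y^r$. These carry weight less than $m/2$, so the vertex has at least $m/(12\eta)$ active flags.

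Let $S$ be the set of solitary vertices on one side. Apply Lemma A.1 to $y^r$, with the thresholds outside $S$ set to $-\infty$. This gives
$$\frac{|S|m}{12\eta}\le\frac{4|S|m}{\Lambda}+O(N\ln\Gamma),$$
so $|S|=\tilde O(\sqrt N)$.

**Distinct labels.** By Lemma A.2(b), $\bar\theta_v$ takes $\tilde O(1)$ values. So does $\bar\lambda_v$, because $\ln s_e=\theta_v+\eta G_e-\omega_{ve}$ on an active flag. With (H3) and the bound on solitary vertices, this gives $K=\tilde O(\sqrt N)$. The bound for round $r$ uses only the accuracy of $\hat y^0,\dots,\hat y^r$. It is therefore available during the induction in Lemma A.4.

**Label assignments.** Suppose a nonsolitary label is dropped. Since its assignment, the computed threshold or log-slack has changed by more than $\eta/2$. So the threshold or the depth of its hub flag has changed by more than $\eta/4$. That depth started at $5\eta$ or more, so in the second case the weight has also changed by more than $\eta/4$.

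On the exact path, the corresponding change is at least $\eta/5$. The labels of one vertex occupy intervals with disjoint interiors. By (6) and (H3), only $\tilde O(N)$ such labels are dropped. Solitary labels number $R\cdot\tilde O(\sqrt N)=\tilde O(N)$. Hence $M=\tilde O(N)$.

**Known edges.** Let $Y$ be the set of points at which any copy makes a tick, so $|Y|=\tilde O(\sqrt N)$. Every edge of $E$ is near at some point of $Y$. For edges added at ticks, this holds because they are close. For the initial edges, it holds because their true and zero-cost depths at $\hat y^0$ differ by at most $8Nt_0$.

By (6) and $\|\omega^0\|_1=2Nm$, only $\tilde O(N^{3/2})$ flags have $\omega^r\ge\eta$ for some $r$. If $y\in Y$ is visited in round $r$, then (3) and Lemma A.4 give
$$\|\omega(y)-\omega^{r+1}\|_2^2\le2m\sqrt N=2N .$$
So at most $2N/(25\eta^2)$ further flags are deep at $y$. In total, $\tilde O(N^{3/2})$ edges are deep somewhere in $Y$. Lemma A.1 gives $|E|=\tilde O(N^{3/2})$.

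**Budget.** Initialization takes at most $|E|/n+1$ solves. By Lemma 4.3, the copies together use
$$\tilde O\Big(\frac{(k+\sqrt N)N+N^{3/2}}{n}+k\sqrt N\Big)=\tilde O(k^2+k\sqrt N)$$
solves.

#### Step 5: The final bounds

Let $x$ be the plan of Lemma A.2(a) at $y^R$. By that statement and (4),
$$\langle x,\mathbf C\rangle-\langle\mu,\hat z^R\rangle\le(4N+2\zeta)/t_R\le5\Gamma^{-2}.$$

Consider a flag that is active at $y^R$ and whose edge is outside $E$. By (7) and Lemma A.2(d), the ratio $\rho_e=s_e(\hat z^R)/s_e(z^R)$ satisfies $\ln\rho_e\ge\eta/2$. Thus $\varphi(\rho_e)\ge\eta^2/8$, and by (3) all such flags have total weight at most $8m\zeta/\eta^2$. By Lemma A.2(b), the mass of $x$ outside $E$ is at most $64N\zeta/\eta^2\le\Gamma^{-2}$. Therefore
$$\langle\mathbf P,\mathbf C\rangle\le\langle\mathbf P,\mathbf C^+\rangle\le\langle x,\mathbf C^+\rangle\le\langle\mu,\hat z^R\rangle+6\Gamma^{-2}.$$

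So on the events above, the algorithm does not report failure. Whenever it returns an answer, $\hat z^R$ is dual feasible by Step 3, and the final check guarantees a gap of at most $1/\Gamma$.

Finally, under the divisibility assumptions, every vertex of $\mathbf U(\mathbf a,\mathbf b)$ has entries that are multiples of $1/W'$. Both $\langle\mathbf P,\mathbf C\rangle$ and $\mathrm{OT}$ are then multiples of $1/(WW')$. They differ by at most $1/\Gamma<1/(WW')$, so they are equal. ∎

### A.3 Proof of Theorem 4.2

Independently in each row, put a zero in one uniformly random column and ones elsewhere. An optimal assignment uses one zero from each column that contains a zero. Hence
$$\mathbb E\,\mathrm{OT}=(1-1/N)^N<0.37 .$$

An algorithm with $B$ solves probes at most $Bn^2$ entries. After it returns $\mathbf P$, make one more probe in each row $i$, at a column drawn with probabilities $NP_{ij}$. The expected number of these last probes that hit zeros is $N(1-\mathbb E\langle\mathbf P,\mathbf C\rangle)$.

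There are at most $A=Bn^2+N$ probes in all. At most $2A/N$ rows receive more than $N/2$ probes. In a row with at most $N/2$ earlier probes, all unsuccessful, the next probe succeeds with conditional probability at most $2/N$. So the expected number of rows whose zero is ever probed is at most $4A/N$. It follows that
$$\mathbb E\langle\mathbf P,\mathbf C\rangle\ge1-\frac{4B}{k^2}-\frac4N\ge0.88 .$$
The expected error exceeds $1/2$ on average over $\mathbf C$, and hence for some fixed $\mathbf C$. ∎
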